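# Penalty Bounds for Randomly Perturbed Equality Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** The penalty needed in an augmented Lagrangian is estimated for nonconvex problems with $n$ unknowns and $m\le n$ nonlinear equality constraints whose linear and constant terms are randomly perturbed. The data have Lipschitz derivatives, and the cost has a bounded level set. No constraint qualification is assumed. For every $m\le n$, a quasi-polynomially small residual on a given compact set implies, with high probability, an exact solution near that set. Consequently, a quasi-polynomial penalty brings the duality gap below a prescribed tolerance. If $n-m$ is at least a fixed fraction of $n$, a polynomial penalty closes the gap exactly. Both conclusions about the gap hold with high probability for problems whose optimal value is below a fixed level. The main tool is an estimate for planar sets that avoid a thin cone at each of their points.

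**Key Words.** Equality constraints, augmented Lagrangians, duality gap, restoration, smoothed analysis, point-line incidences.

## 1. Introduction

Hager (Ref. 1) solves constrained problems by combining a restoration step with the minimization of an augmented Lagrangian. His analysis rests on two facts. A nearly feasible point can be restored to feasibility, and a finite penalty removes the duality gap. Both are obtained under regularity hypotheses, with constants that depend on the unknown solution. We ask how small the residual, and how large the penalty, must be when no regularity is assumed and the data contain a little noise.

Conditions for a finite penalty to close the gap are given in Refs. 2–4. Spingarn and Rockafellar (Ref. 5) show that the usual regularity hypotheses hold for almost every perturbation of a sufficiently smooth problem, and Ref. 6 treats semialgebraic problems. These genericity results do not bound the constants. The quantitative results known to us for general nonlinear constraints, such as Refs. 7–9, lead to bounds that are exponential in the dimension. Ref. 9 shows that the number of singular perturbations can indeed be exponential, even for quadratic constraints.

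Polynomial bounds under random perturbation are known for the condition number of a linear program (Ref. 10) and for the margins of binary linear programs (Ref. 11). Our probability model is that of Beier and Vöcking (Ref. 11). A smoothed analysis of iteration counts in continuous optimization appears in Ref. 12.

Equality constraints pose a particular difficulty. The optimal value is a monotone function of the right side of an inequality, so it has few large jumps. When the right side of an equation varies, exponentially many components of the feasible set can appear and disappear.

We prove two kinds of results, for data with Lipschitz derivatives that are normalized as in Section 2. Let $N$ bound the dimension, the derivatives, and the densities of the random coefficients, and let $\delta$ be the probability of failure.

* For every $m\le n$, a residual below $\exp(-C\log^3(N/\delta))$ on a fixed compact set implies an exact solution near that set. The penalty $\exp(C\log^3(N/(\tau\delta)))$ then leaves a duality gap of at most $\tau$.
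* The gap vanishes at a penalty $(N^{(n+2)/(n-m+2)}/\delta)^C$. This is polynomial when the null space dimension $n-m$ is at least a fixed fraction of $n$.

We do not obtain exact closure at a quasi-polynomial penalty when $m$ is very close to $n$. The results concern global minima, and they do not bound the work needed to minimize a nonconvex function.

Section 2 states the theorems. Section 3 proves a planar estimate, which Section 4 applies to restoration. Section 5 treats exact closure of the gap. Section 6 shows that neither the restriction $m\le n$ nor the perturbation of the constraint gradients can be omitted.

## 2. Perturbed Problems

Consider the problem

$$\text{minimize } f(x),\quad\text{subject to } h(x)=0,\ x\in R^n, \tag{1}$$

where $h:R^n\to R^m$, $1\le m\le n$, and

$$f(x)=f^0(x)+c^Tx,\qquad h(x)=h^0(x)+Ex-b .$$

The functions $f^0$ and $h^0$ are fixed and continuously differentiable. Let $N\ge\max\{n+1,100\}$. The entries of $c,E,b$ are independent random variables with values in $[-1,1]$ and with densities at most $N$. For example, they may be uniform on $[-1/N,1/N]$.

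We write $|\cdot|$ for the Euclidean norm, the induced matrix norm, and Lebesgue measure. The closed unit ball is $D$. For a matrix $B$, we put $\sigma(B)=\min_{|z|=1}|z^TB|$. The letters $C$ and $\kappa$ denote positive absolute constants whose values may change between occurrences.

**Theorem 2.1.** Suppose that $\nabla h^0$ has Lipschitz constant $N$ on $2D$. Let $S\subset D$ be a fixed compact set, and let $0<\epsilon\le1/16$. The probability that $|h(x)|\le\epsilon$ for some $x\in S$, while $h$ has no zero within distance $4\sqrt\epsilon$ of $S$, is at most

$$N^C\exp\bigl(-\kappa(\log(1/\epsilon))^{1/3}\bigr). \tag{2}$$

The zero lies near $S$, but it need not lie near the given approximate solution.

For the optimization results, let $F=(f,h)$, and let $J$ be its $(m+1)\times n$ Jacobian. We assume the following for all coefficients in the supports of their distributions.

**(A1)** On $2D$, we have $|J|\le N$, and $J$ has Lipschitz constant $N$.

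**(A2)** We have $f\ge0$ on $R^n$, and $f(x)\ge2$ when $|x|\ge1$.

The numbers in (A2) fix the units of $x$ and $f$. Let $v$ be the optimal value of (1), with $v=\infty$ if (1) is infeasible. The augmented Lagrangian and the dual value are

$$L_r(\lambda,x)=f(x)+\lambda^Th(x)+r|h(x)|^2,\qquad v_r=\sup_\lambda\inf_xL_r(\lambda,x)\le v .$$

**Theorem 2.2.** Assume (A1) and (A2), and let $\tau,\delta\in(0,1)$. With probability at least $1-\delta$,

$$\inf_xL_r(0,x)\ge\min\{v,1\}-\tau\quad\text{for every } r\ge\exp\bigl(C\log^3(N/(\tau\delta))\bigr).$$

On this event, $v\le1$ implies that $v-v_r\le\tau$ for these $r$.

**Theorem 2.3.** Assume (A1) and (A2), let $\delta\in(0,1)$, and put

$$\eta=\delta N^{-13(n+2)/(n-m+2)} . \tag{3}$$

With probability at least $1-\delta$, either $v>1$ or the following statements hold.

(i) Problem (1) has a unique solution $x^*$. Moreover, $\sigma(\nabla h(x^*))\ge\eta^{25}/2$, and the Lagrange multiplier satisfies $|\lambda^*|\le\eta^{-24}$.

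(ii) For $r\ge\eta^{-103}$, we have $v_r=v$ and

$$L_r(\lambda^*,x)\ge v+\tfrac12\eta^2\min\{|x-x^*|^2,4\}\quad\text{for all }x\in R^n. \tag{4}$$

(iii) Fix $r\ge\eta^{-104}$ and $\lambda_0=0$. If $x_k$ is a global minimizer of $L_r(\lambda_k,\cdot)$ and $\lambda_{k+1}=\lambda_k+2rh(x_k)$, then

$$|x_k-x^*|\le|\lambda_k-\lambda^*|\le2^{-k}|\lambda^*| .$$

The exponents have not been optimized. For twice differentiable data, (4) shows that the Hessian of the ordinary Lagrangian is at least $\eta^2I$ on the null space of $\nabla h(x^*)$. Thus the regularity hypotheses of Ref. 1, Theorem 2.1, become conclusions with explicit constants.

## 3. Planar Estimate

**Lemma 3.1.** Let $0<\rho\le t\le1/2$. Let $U\subset[-1,1]^2$ and $\theta:U\to[-2,2]$ be Borel. Suppose that any points $p=(a,b)$ and $(a',b')$ of $U$ with $|a'-a|>t$ satisfy

$$|b'-b-\theta(p)(a'-a)|>\rho|a'-a| . \tag{5}$$

Then

$$|U|\le C(t/\rho)\exp\bigl(-\kappa(\log(1/t))^{1/3}\bigr).$$

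Sorting the slopes into intervals of length $\rho$ gives $|U|\le Ct/\rho$. In our application $t/\rho>1$, so the exponential factor is essential.

The closest work is that of Cohen, Pohoata, and Zakharov (Ref. 13) on points with assigned lines. The two $L^2$ estimates below are versions of Roth's method, as developed in Ref. 13, and of Córdoba's argument (Ref. 14). We combine them with a nearly positive-definite kernel, in the manner of Delsarte's bounds for codes. For $\gamma=0$, the positivity of the following form is related to the operator inequalities of Ref. 15.

Let $\phi$ be a bounded complex function of compact support on $R$, and let $0<\gamma\le1/4$. Define

$$Q(\phi)=\iint|x-x'|^{\gamma-1/2}\bigl(|x|^{-1/2}+|x'|^{-1/2}\bigr)\phi(x)\overline{\phi(x')}\,dx\,dx',$$

$$A(T)=\int|x|^{-1/2}\,\frac{\sin Tx}{Tx}\,\phi(x)\,dx,\qquad d\pi(T)=T^{-1-\gamma}dT .$$

The fraction is interpreted as $1$ when $T=0$.

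**Lemma 3.2.** There is an absolute constant $\gamma_0\in(0,1/4]$ with the following property. If $k\ge1$ is an integer, $\gamma=\gamma_0/k^2$, and $T_0>0$, then

$$Q(\phi)\ge\kappa T_0^{-\gamma}|A(0)|^2-C\int_0^{2^{-k}T_0}\bigl||A(T)|^2-|A(0)|^2\bigr|\,d\pi-C\int_{2^kT_0}^\infty|A(T)|^2d\pi . \tag{6}$$

**Proof.** Put $\psi(x)=|x|^{-1/2}\phi(x)$ and $G(\xi)=\int\psi(x)e^{i\xi x}dx$. The function $G$ is bounded and Lipschitz, and its mean on $[-T,T]$ is $A(T)$. Its variance there is

$$V(T)=\frac1{8T^2}\int_{-T}^T\int_{-T}^T|G(\xi)-G(\xi')|^2d\xi\,d\xi' .$$

Let $\Gamma(x,x')=|x|^{1/2}+|x'|^{1/2}-|x-x'|^{1/2}$. Then $Q=Q_1+Q_2$, where

$$Q_1=\iint|x-x'|^\gamma\psi(x)\overline{\psi(x')}\,dx\,dx',$$

$$Q_2=\iint\Gamma(x,x')|x-x'|^{\gamma-1/2}\psi(x)\overline{\psi(x')}\,dx\,dx' .$$

For $0<p\le1/2$, we have

$$|x|^p=c_p\int(1-\cos\xi x)|\xi|^{-1-p}d\xi,\qquad \kappa p\le c_p\le Cp . \tag{7}$$

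Use (7) with $p=\gamma$, and substitute $|\xi|^{-1-\gamma}=(1+\gamma)\int_{|\xi|}^\infty T^{-2-\gamma}dT$. This gives

$$Q_1=\beta\int_0^\infty\bigl(|A(0)|^2-|A(T)|^2-V(T)\bigr)d\pi,\qquad\beta=2(1+\gamma)c_\gamma .$$

With $p=1/2$, formula (7) gives

$$\Gamma(x,x')=c_{1/2}\int(1-e^{i\zeta x})(1-e^{-i\zeta x'})|\zeta|^{-3/2}d\zeta .$$

The Fourier transform of $|x|^{\gamma-1/2}$ is a multiple of $|\xi|^{-1/2-\gamma}$, and the multiple is at least $\kappa$. Apply Parseval's formula to the bounded functions $(1-e^{i\zeta x})\psi(x)$ and integrate in $\zeta$. We obtain

$$Q_2\ge\kappa\iint\frac{|G(\xi)-G(\xi')|^2}{|\xi-\xi'|^{3/2}|\xi|^{1/2+\gamma}}\,d\xi\,d\xi'\ge\kappa_1\int_0^\infty V\,d\pi$$

with an absolute constant $\kappa_1>0$. The last step holds because the denominator is at most $3\max\{|\xi|,|\xi'|\}^{2+\gamma}$.

Choose $\gamma_0$ so small that $32k^2\beta\le\kappa_1/2$. Then

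$$Q\ge\frac{\kappa_1}2\int_0^\infty V\,d\pi+\beta\int_0^\infty\bigl(|A(0)|^2-|A(T)|^2\bigr)d\pi . \tag{8}$$

Since $|A(T)-A(2T)|^2\le2V(2T)$, we have

$$|A(T)|^2\le2|A(4^kT)|^2+8k\sum_{j=1}^{2k}V(2^jT).$$

As $4^{k\gamma}\le2$, integration yields

$$\int_{2^{-k}T_0}^{2^kT_0}|A|^2d\pi\le4\int_{2^kT_0}^\infty|A|^2d\pi+32k^2\int_0^\infty V\,d\pi .$$

After multiplication by $\beta$, the last term is absorbed by the first term of (8). Finally,

$$\beta\int_{2^{-k}T_0}^\infty d\pi\ge(\beta/\gamma)T_0^{-\gamma}\ge\kappa T_0^{-\gamma}.$$

This proves (6). □

**Proof of Lemma 3.1.** Put $K=t/\rho\ge1$. Let $\mu$ be the measure on triples $z=(a,b,s)$ with density $1/\rho$ on the set

$$(a,b)\in U,\qquad|s-\theta(a,b)|\le\rho/2 .$$

Its mass is $|U|$. Associate with $z$ the line $\ell_z(y)=b+s(y-a)$. For two triples, put $u=b'-\ell_z(a')$. Then $|u|\le8$ and

$$\ell_{z'}(y)-\ell_z(y)=u+(s'-s)(y-a'). \tag{9}$$

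For real $y$ and $\omega$, let $\phi_{y,\omega}$ be the density of the image of $e^{i\omega\ell_z(y)}d\mu(z)$ under the map $z\mapsto a-y$. It is bounded and has compact support. We estimate an integral of $Q(\phi_{y,\omega})$ from both sides, with $k$ and $\gamma$ as in Lemma 3.2.

*Step 1. Upper bound.* For $\xi\ne0$, the integrals of $|y|^{-1/2}e^{i\xi y}$ over intervals are bounded by $C|\xi|^{-1/2}$. They tend to $\sqrt{2\pi}\,|\xi|^{-1/2}$ as the interval increases to $R$. Hence, by (9) and dominated convergence, for $\omega\neq0$,

$$q(\omega):=|\omega|^{1/2}\lim_{Y\to\infty}\int_{-Y}^YQ(\phi_{y,\omega})\,dy=2\sqrt{2\pi}\int\cos(\omega u)\,d\nu(u).$$

Here $\nu$ is the image under $u$ of the finite measure $|a'-a|^{\gamma-1/2}|s'-s|^{-1/2}d\mu(z)\,d\mu(z')$.

The mean of $|s'-s|^{-1/2}$ over an interval of length $\rho$ is at most $C\rho^{-1/2}$. The density of $\nu$ at $u$ is therefore at most

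$$C\rho^{-1/2}\iint|a'-a|^{\gamma-1/2}\,1_U(a',\ell_z(a')+u)\,da'\,d\mu(z).$$

If $|u|\le\rho t/2$, then (5) confines this integral to $|a'-a|\le t$. Thus the density near zero is at most $C|U|K^{1/2}t^\gamma$, and

$$\limsup_{\epsilon\downarrow0}\int q(\omega)e^{-\epsilon\omega^2}d\omega\le CK|U|t^\gamma . \tag{10}$$

*Step 2. Two $L^2$ estimates.* The quantity $A(T)$ formed from $\phi_{y,\omega}$ is a function of $(y,\omega)$. Let $I_0=\{|\omega|\le1\}$, let $I_j=\{4^{j-1}<|\omega|\le4^j\}$ for $j\ge1$, and define

$$\|H\|_j^2=\int_{I_j}\int_R|H(y,\omega)|^2|\omega|^{1/2}dy\,d\omega .$$

We claim that, for $T>0$,

$$\|A(0)-A(T)\|_j^2\le CK|U|\,T/2^j, \tag{11}$$

$$\|A(T)\|_j^2\le C(j+1)|U|\,2^j/T . \tag{12}$$

To prove (11), describe a line by its intercept $w=b-sa$ and its slope $s$. By (5), the triples that determine a given line have their abscissas in an interval of length $t$. Hence, for any real $\xi$, the image of $e^{i\xi a}d\mu$ in the $(w,s)$ plane has a density $H$ with $|H|\le K$ and $\int|H|\le|U|$. In particular, $\int|H|^2\le K|U|$. Plancherel's theorem in $s$ gives

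$$\Bigl\|\int e^{i\xi(a-y)}e^{i\omega\ell_z(y)}d\mu\Bigr\|_j^2=2\pi\int_{I_j}|\omega|^{-1/2}\int\Bigl|\int H(w,s)e^{i\omega w}dw\Bigr|^2ds\,d\omega\le\frac{CK|U|}{2^j}. \tag{13}$$

For $j\ge1$, the last step is Plancherel's theorem in $w$. For $j=0$, it is the Schwarz inequality, since $|w|\le4$.

Let $g(x)=|x|^{-1/2}(1-x^{-1}\sin x)$. Its Fourier transform is a multiple of

$$|\xi|^{-1/2}-\tfrac12\int_{-1}^1|\xi-\zeta|^{-1/2}d\zeta ,$$

which is integrable. Also,

$$A(0)-A(T)=T^{1/2}\int g(T(a-y))e^{i\omega\ell_z(y)}d\mu .$$

Fourier inversion, Minkowski's inequality, and (13) now give (11).

To prove (12), put $\Lambda=4^j$. If $\chi$ is a complex measure on $R$, Plancherel's theorem for $\chi*1_{[0,1/\Lambda]}$ gives

$$\int_{-\Lambda}^\Lambda|\hat\chi(\omega)|^2d\omega\le C\Lambda\,(|\chi|\times|\chi|)\{(w,w'):|w-w'|\le1/\Lambda\}.$$

Hence, if $|g_d|\le1$ and $g_d$ is supported in $[-d,d]$, then

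$$\Bigl\|\int g_d(a-y)e^{i\omega\ell_z(y)}d\mu\Bigr\|_j^2\le C\Lambda^{3/2}\iint_{|a-a'|\le2d}|Y(z,z')|\,d\mu(z)\,d\mu(z'), \tag{14}$$

where $Y(z,z')$ is the set of $y$ with $|y-a'|\le d$ and $|\ell_{z'}(y)-\ell_z(y)|\le1/\Lambda$.

If $|u|\ge2/\Lambda$ and $Y$ is nonempty, then $|s'-s|\ge|u|/(2d)$ by (9). Therefore, in all cases,

$$|Y|\le4d\min\{1,1/(\Lambda|u|)\}.$$

Integration in $b'$ and $a'$ bounds (14) by $C2^j(j+1)|U|d^2$.

Now divide the weight that defines $A(T)$ into the pieces $d/2<|x|\le d$, where $d$ runs through the integer powers of $2$. Each piece is bounded by $Cd^{-1/2}\min\{1,1/(Td)\}$. Since $\sum_dd^{1/2}\min\{1,1/(Td)\}\le CT^{-1/2}$, the triangle inequality gives (12).

*Step 3. Lower bound.* Apply (6) with $T_0=2^j$ when $\omega\in I_j$. Put $P_j=(j+1)K|U|$. Taking $T=2^j$ in (11) and (12) shows that $\|A(0)\|_j^2\le CP_j$. Then (11) gives $\|A(T)\|_j^2\le CP_j$ for $T\le2^j$. For these $T$, the Schwarz inequality yields

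$$\int_{I_j}\int_R\bigl||A(T)|^2-|A(0)|^2\bigr|\,|\omega|^{1/2}dy\,d\omega\le CP_j(T/2^j)^{1/2}.$$

By this estimate and (12), the two negative terms of (6), integrated against $|\omega|^{1/2}dy\,d\omega$ over $R\times I_j$, have total size at most $CP_j2^{-j\gamma}2^{-k/4}$. The sum over $j$ is at most $CK|U|\gamma^{-2}2^{-k/4}$.

For $|y|\le1$ and $|\omega|\le1/7$, we have $|\omega\ell_z(y)|\le1$, and so $\operatorname{Re}A(0)\ge\kappa|U|$. The positive term of (6) thus contributes at least $\kappa|U|^2$. Comparison with (10) gives

$$|U|\le CK\bigl(k^42^{-k/4}+t^{\gamma_0/k^2}\bigr).$$

The choice $k=\lceil(\log(1/t))^{1/3}\rceil$ completes the proof. □

## 4. Restoration

We restore one equation at a time. Since $m-1<n$, there is a direction in which the other equations are constant to first order. We can move a distance of order $\sqrt\epsilon$ in that direction while changing their residuals by only a fraction of $\epsilon$. The next lemma shows that segments of this length suffice, however many of them there are.

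**Lemma 4.1.** Let $0<\epsilon\le1/16$ and $d=(\epsilon/(mN))^{1/2}$. Fix an index $i$ and a compact set $Z$ of pairs $(x,\xi)$ such that $|\xi|=1$ and the segment $[x,x+d\xi]$ lies in $2D$. Consider the event that $|h_i(x)|\le2\epsilon$ for some $(x,\xi)\in Z$, while $h_i$ has no zero on any of these segments. Its probability has a bound of the form (2).

**Proof.** Put $X=\log(1/\epsilon)$. We may assume that $X\ge20\log N$, since otherwise (2) exceeds one for a suitable $C$.

The event for $Z$ implies the event for one of the $n$ subsets defined by $|\xi_j|\ge n^{-1/2}$. We replace $Z$ by such a subset and condition on all coefficients except $(a,b)=(E_{ij},b_i)$. Then $h_i(x)$ is a fixed continuous function plus $ax_j-b$. Let $U\subset[-1,1]^2$ be the set on which the event occurs. It is a difference of closed sets, and its probability is at most $N^2|U|$.

For $p\in U$, select a pair $(x,\xi)\in Z$ with $|h_i(x)|\le2\epsilon$. Taking the lexicographically first pair makes the selection Borel. Put

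$$x'=x+d\xi,\qquad e=h_i(x),\qquad e'=h_i(x'),\qquad W=4\exp(\kappa'X^{1/3}),$$

where $\kappa'\le1/10$ is a small absolute constant. Let $U_1$ be the part of $U$ where $|e'|>W\epsilon$, and let $U_2=U\setminus U_1$.

Suppose that $(a,b)\in U_1$ and $e'>0$. Increasing $b$ by any number in $[2\epsilon,W\epsilon]$ creates a zero on $[x,x']$, and so gives a point outside $U$. Thus every vertical interval of length $W\epsilon$ meets this part of $U_1$ in measure at most $2\epsilon$. The case $e'<0$ is symmetric. Hence $|U_1|\le C/W$.

For $p\in U_2$, define

$$\theta(p)=(x_j+x_j')/2,\qquad\rho=d/(4\sqrt n),\qquad t=W\epsilon/\rho .$$

Move $p$ by $(\Delta a,\Delta b)$, where $|\Delta a|>t$ and $u=\Delta b-\theta(p)\Delta a$ satisfies $|u|\le\rho|\Delta a|$. The new values of $h_i$ at $x$ and $x'$ are

$$(x_j-\theta(p))\Delta a+e-u\qquad\text{and}\qquad(x_j'-\theta(p))\Delta a+e'-u .$$

The leading terms have opposite signs and magnitude at least $2\rho|\Delta a|$, which exceeds both $|e-u|$ and $|e'-u|$. Hence there is a zero on $[x,x']$, and the new point is outside $U$. This verifies (5) for $U_2$.

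We have $1\le t/\rho\le16N^3W$ and $t\le4N^{3/2}W\sqrt\epsilon\le e^{-X/4}$. Lemma 3.1 gives

$$|U_2|\le CN^3W\exp(-\kappa X^{1/3}).$$

Choosing $\kappa'\le\kappa/2$ and summing over $j$ proves the lemma. □

**Proof of Theorem 2.1.** We first halve the largest residual. Suppose that some $x\in S$ has $\max_j|h_j(x)|\le\epsilon$. Take $d$ from Lemma 4.1, and put $\Delta=Nd^2/2=\epsilon/(2m)$.

For $i=1,\dots,m$, let $S_i$ consist of the points $x\in S+(i-1)dD$ such that

$$|h_j(x)|\le(i-1)\Delta\ \text{ for } j<i,\qquad|h_j(x)|\le\epsilon+(i-1)\Delta\ \text{ for } j>i .$$

Let $Z_i$ consist of the pairs $(x,\xi)$ with $x\in S_i$, $|\xi|=1$, and $\nabla h_j(x)\xi=0$ for all $j\ne i$. Since $m\le n$, every point of $S_i$ occurs in such a pair.

The compact set $Z_i$ does not depend on the coefficients of $h_i$. We can therefore apply Lemma 4.1 after conditioning on the other coefficients. Exclude the resulting $m$ events.

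We claim that each $S_i$ contains a point with $|h_i|\le\epsilon+(i-1)\Delta\le2\epsilon$. This is true for $i=1$. If it is true for $i$, then $h_i$ has a zero on some segment of $Z_i$. Along that segment, every other residual changes by at most $\Delta$. For $i<m$, this zero proves the claim for $i+1$. For $i=m$, it is a point with all residuals at most $m\Delta=\epsilon/2$. Its distance from $S$ is at most $md\le\sqrt\epsilon$.

Repeat the argument for $k=0,1,\dots$, with tolerance $\epsilon_k=2^{-k}\epsilon$ and with $S$ replaced by the fixed set $S+(\sum_{l<k}\sqrt{\epsilon_l})D$. All points and segments lie in $S+4\sqrt\epsilon D\subset2D$. The excluded events have total probability at most

$$mN^C\sum_{k\ge0}\exp\bigl(-\kappa(\log(1/\epsilon)+k\log2)^{1/3}\bigr),$$

which has a bound of the form (2). Outside these events, the compact set $S+4\sqrt\epsilon D$ contains points with arbitrarily small residual. It therefore contains a zero of $h$. □

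**Proof of Theorem 2.2.** Condition on $c$. Let $r_0$ be the stated lower bound for $r$, and put $\epsilon=r_0^{-1/2}$. Apply Theorem 2.1 to the sets $\{f\le t\}\subset D$, where $t\in[0,1]$ is a multiple of $\tau/2$. There are at most $3/\tau$ such sets. If the constant in $r_0$ is large enough, the total probability of failure is at most $\delta$, and $4N\sqrt\epsilon\le\tau/2$.

Outside the failure event, suppose that $L_r(0,x)<\min\{v,1\}-\tau$ for some $r\ge r_0$. Then $|h(x)|\le\epsilon$, and $f(x)\le t\le f(x)+\tau/2$ for one of the chosen levels. Hence there is a feasible point $y$ with

$$f(y)\le t+4N\sqrt\epsilon\le f(x)+\tau<v,$$

which is impossible. □

## 5. Exact Penalties

Throughout this section, (A1) and (A2) hold and $\eta$ is given by (3). In particular, $\eta\le\delta N^{-13}$. We put

$$M=\eta^{-24},\qquad P(x)=f(x)+M|h(x)| .$$

The first lemma is a standard variant of Ref. 1, Theorem 3.2, in which the Jacobian is held fixed.

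**Lemma 5.1.** Let $G$ consist of some components of $F$, let $x\in D$, and suppose that $\sigma(\nabla G(x))\ge\beta$, where $0<\beta\le1$. For $|w|\le\beta^2/(4N)$, there is a point $y(w)$, continuous in $w$, such that

$$G(y(w))=G(x)+w,\qquad|y(w)-x|\le2|w|/\beta .$$

**Proof.** Let $B=\nabla G(x)$, and let $B^+$ be its pseudoinverse. Consider the map $\xi\mapsto\xi-B^+(G(x+\xi)-G(x)-w)$ on the ball of radius $\beta/(2N)$ in the range of $B^T$. Its Lipschitz constant is at most $1/2$, and it moves the origin by at most $|w|/\beta$. It therefore has a fixed point $\xi(w)$, and $y(w)=x+\xi(w)$ has the stated properties. □

**Lemma 5.2.** With probability at least $1-\delta/3$, the following holds at every $x\in D$ with $|h(x)|\le\eta$. If $z\ne0$, $z^TJ(x)=0$, and $J'$ is obtained from $J(x)$ by deleting row $i$, then $\sigma(J')\ge\eta|z_i|/|z|$.

**Proof.** We first bound the probability that, at some such $x$, the inequality $|z^TJ(x)|\le\eta|z|$ holds on a two-dimensional subspace.

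Choose a $2\times2$ minor of largest magnitude in a basis of this subspace, say in positions $p,q$. By Cramer's rule, there is a basis $z,z'$ with entries in $[-1,1]$ and with $(z_p,z_q)=(1,0)$ and $(z_p',z_q')=(0,1)$. Round the other entries, and the coordinates of $x$, toward zero to multiples of $\eta$. By (A1), the rounded vectors satisfy

$$|z^TJ(x)|\le2N^2\eta,\qquad|z'^TJ(x)|\le2N^2\eta,\qquad|h(x)|\le2N^2\eta . \tag{15}$$

Fix the rounded vectors and all the linear coefficients outside rows $p$ and $q$. The first two conditions in (15) confine each of the $2n$ remaining linear coefficients to an interval of length $4N^2\eta$. Given these coefficients, the third condition does the same for each entry of $b$. Thus (15) has probability at most $(4N^3\eta)^{2n+m}$.

There are at most $N^2(3/\eta)^{n+2m-2}$ choices of $p,q$ and the rounded vectors. The total probability is at most

$$N^2(12N^3)^{3n}\eta^{n-m+2}\le N^{12n+2}\eta^{n-m+2}\le\delta/3 .$$

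Outside this event, let $z$ be as in the statement, with $z_i\ne0$. Let $w$ be a unit vector with $w_i=0$. Some $\zeta=\alpha w+\alpha'z$ satisfies $|\zeta^TJ(x)|>\eta|\zeta|$. The distance from $w$ to the span of $z$ is at least $|z_i|/|z|$. Therefore,

$$|\alpha|\,|w^TJ(x)|>\eta|\zeta|\ge\eta|\alpha|\,|z_i|/|z| ,$$

which proves the lemma. □

**Lemma 5.3.** Exclude the event of Lemma 5.2 and one further event of probability at most $\delta/3$. If $v\le1$, then every minimizer of $P$ over $D$ is feasible.

**Proof.** In this proof, $v$ denotes the minimum over feasible points of $D$. By (A2), this changes nothing when either value is at most one. So defined, $v$ is a lower semicontinuous function of the coefficients.

Suppose that $v\le1$ and that a minimizer $x$ is infeasible. Then $f(x)\le v$, $|h(x)|\le1/M$, and $x$ is interior to $D$. With $y=h(x)/|h(x)|$ and $z=(1/M,y)$, stationarity gives $z^TJ(x)=0$. Choose $i$ with $|y_i|\ge m^{-1/2}$. By Lemma 5.2, deleting $\nabla h_i(x)$ from $J(x)$ leaves a matrix with $\sigma\ge\eta/N$.

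Put $\tau=\eta^{12}$. Lemma 5.1 supplies a continuous path $x(t)$, $\tau\le t\le\eta^3$, on which

$$f(x(t))=f(x)-t,\qquad h_j(x(t))=0\ \ (j\ne i),\qquad|x(t)-x|\le4Nt/\eta .$$

The cost on this path is at most $v-\tau$. Hence the path lies in $D$, and $h_i$ has a constant nonzero sign on it.

Let $x'=x(\tau)$ and $x''=x(\eta^3)$. Taylor's theorem gives

$$\bigl|y_ih_i(x')-|h(x)|-\tau/M\bigr|=|z^T(F(x')-F(x))|\le N|x'-x|^2 .$$

It follows that

$$|h_i(x')|\le N(2\eta^{24}+16N^3\eta^{22})\le\eta^{21}.$$

Comparing costs shows that $|x''-x'|\ge\eta^3/(2N)$. So, for some $j$, there is a multiple $q$ of $\eta^4$ that lies between $x'_j$ and $x''_j$ at distance at least $\eta^4$ from each.

Adding $s\alpha(1,q)$ to $(E_{ij},b_i)$ changes $h_i(x')$ by $s\alpha(x'_j-q)$ and $h_i(x'')$ by $s\alpha(x''_j-q)$. Choose $\alpha=\pm1$ so that, for $s>0$, the first change opposes the sign of $h_i$ on the path. For $s>\eta^{17}$, the sign at $x'$ is reversed, while the sign at $x''$ is not. The path then contains a feasible point. Consequently,

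$$\text{adding } s\alpha(1,q)\text{ to }(E_{ij},b_i)\text{ lowers } v \text{ by at least }\tau,\ \text{ for every } s>\eta^{17}. \tag{16}$$

Fix $i,j,q,\alpha$ and an integer $l$. Consider the coefficients for which (16) holds and $l\tau\le v<(l+1)\tau$. This set is Borel, since semicontinuity allows (16) to be tested at rational $s$. Two of its points cannot differ by a shift as in (16). Hence it meets each line in the direction $(1,q)$ in a set of diameter at most $\eta^{17}$, measured in $s$. Each of its sections in the square of pairs $(E_{ij},b_i)$ has area at most $4\eta^{17}$, so its probability is at most $4N^2\eta^{17}$.

There are at most $12N^2\eta^{-16}$ choices of $i,j,q,\alpha,l$. The total probability is at most $48N^4\eta\le\delta/3$. □

The next lemma is a continuous analog of the isolation lemma used in Ref. 11. Its proof is the usual maximal function estimate for a concave function.

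**Lemma 5.4.** With probability at least $1-\delta/3$, the function $P$ has a unique minimizer $x^*$ over $D$, and

$$P(x)\ge P(x^*)+\eta^2|x-x^*|^2\quad\text{for all }x\in D. \tag{17}$$

**Proof.** Fix all coefficients except $c_j=t$, and let $\psi(t)=\min_DP$. This function is concave with Lipschitz constant one, so the measure $\nu=-\psi''$ has mass at most $2$. By the covering lemma for intervals, the union of the open intervals $I$ with $\nu(I)>|I|/\eta$ has measure at most $4\eta$.

At every other $t$, the function $\psi$ is differentiable, and

$$\psi(t+s)\ge\psi(t)+s\psi'(t)-s^2/(2\eta)\quad\text{for all } s .$$

Every minimizer $x^*$ then has $x_j^*=\psi'(t)$. Since $P(x)+sx_j\ge\psi(t+s)$, maximizing over $s$ gives

$$P(x)-P(x^*)\ge\eta(x_j-x_j^*)^2/2 .$$

This holds for all $j$, except on an event of probability at most $4nN\eta\le\delta/3$. Averaging over $j$ proves (17). □

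**Proof of Theorem 2.3.** Exclude the events of Lemmas 5.2–5.4, and suppose that $v\le1$. The minimizer $x^*$ of $P$ is feasible, so it is the unique solution of (1), and $P(x^*)=v$. By (A1) and (A2), its distance from the boundary of $D$ is at least $1/N$.

The first-order condition for $P$ provides a vector $\lambda^*$ with $|\lambda^*|\le M$ and $\nabla f(x^*)+\lambda^{*T}\nabla h(x^*)=0$. Lemma 5.2, applied to $z=(1,\lambda^*)$, gives $\sigma(\nabla h(x^*))\ge\eta/(2M)$. This proves (i).

Put $L=f+\lambda^{*T}h$. By (A1) and (i),

$$|\nabla L(x)|\le2NM|x-x^*|\ \text{ on }D,\qquad\sigma(\nabla h(x))\ge\eta^{25}/4\ \text{ if }|x-x^*|\le\eta^{26}. \tag{18}$$

It suffices to prove (4) for $r=r_0:=\eta^{-103}$. If $x\notin D$, then

$$L_{r_0}(\lambda^*,x)\ge2-M^2/(4r_0)\ge v+1/2,$$

and (4) holds. For $x\in D$, put $\Delta=|x-x^*|$ and $u=|h(x)|$. By (17),

$$L_{r_0}(\lambda^*,x)\ge v+\eta^2\Delta^2-2Mu+r_0u^2 .$$

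This proves (4) when $u\ge2M/r_0$. It also proves (4) when $\Delta\ge\eta^{26}$, because $-2Mu+r_0u^2\ge-\eta^{55}$.

In the remaining case, $\Delta<\eta^{26}$ and $u<2\eta^{79}$. By (18) and Lemma 5.1, there is a feasible $y\in D$ with $e:=|y-x|\le8u/\eta^{25}$. Apply (17) at $y$ and use (18):

$$\begin{aligned}L(x)&\ge f(y)-2NM(\Delta+e)e\\&\ge v+\eta^2(\Delta^2-2\Delta e)-2NM(\Delta+e)e\\&\ge v+\tfrac12\eta^2\Delta^2-10N^2M^2e^2/\eta^2 .\end{aligned}$$

The subtracted term is at most $640N^2\eta^{-100}u^2\le r_0u^2$. This proves (4), and hence (ii).

For (iii), put $e_k=|\lambda_k-\lambda^*|$, and suppose inductively that $e_k\le M$. Outside $D$, we have $L_r(\lambda_k,\cdot)>v$, so a global minimizer $x_k$ exists and lies in $D$. Since $L_r(\lambda_k,x_k)\le v$ and $r\ge2r_0$, inequality (4) gives

$$\tfrac12\eta^2|x_k-x^*|^2\le e_k|h(x_k)|-(r-r_0)|h(x_k)|^2\le e_k^2/(2r) .$$

Thus $|x_k-x^*|\le\eta^{51}e_k\le\eta^{27}$. Stationarity at $x_k$ reads $(\lambda_{k+1}-\lambda^*)^T\nabla h(x_k)=-\nabla L(x_k)$. By (18),

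$$e_{k+1}\le8NM\eta^{-25}|x_k-x^*|\le8N\eta^2e_k\le e_k/2 .$$

This completes the induction. □

## 6. Examples

The first example shows that the perturbation used in Ref. 5, which changes only $c$ and $b$, can leave the required penalty exponentially large.

**Example 6.1.** Let $p\ge10$, $m=p+1$, $n=2m$, and $E=0$. Let the entries of $c$ and $b$ be uniform on $[-s,s]$, where $s=10^{-6}n^{-2}$. Define

$$f^0(x)=3|x|^2+1/100,\qquad h_j^0(x)=x_j^2-1/(100p)\quad(j\le p),$$

$$h_m^0(x)=\sum_{j\le p}(2/3)^jx_j+\operatorname{sign}(x_m)\max\{|x_m|-1/4,0\}^2 .$$

Assumptions (A1) and (A2) and the density bound for $c$ and $b$ hold with $N=O(n^2)$.

The first $p$ equations say that $x_j=\pm\alpha_j$, where $\alpha_j^2=1/(100p)+b_j$. The weights $w_j=(2/3)^j\alpha_j$ satisfy $w_j/2\le w_{j+1}\le w_j$. A greedy choice of signs therefore approximates any number in $[-2w_1,2w_1]$ to within $w_p$ by a sum $\sum\pm w_j$. Apply this to the numbers $b_m\pm2w_p$, and set the remaining coordinates to zero. We obtain two points that satisfy the first $p$ equations, and at which $h_m$ has opposite signs and magnitude at most $3w_p\le(2/3)^p$.

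For every $\lambda$, one of these points has $\lambda^Th\le0$. With $f_*=3\sum\alpha_j^2+1/100$, it follows that

$$v_r\le f_*+|c|+(4/9)^pr .$$

Adjusting $x_m$ makes either point feasible with cost below one, so $v\le1$. Almost surely, $b_m$ is not one of the sums $\sum\pm w_j$. Then every feasible point has $|x_m|>1/4$, and $v\ge f_*+3/16-|c|$. Hence, almost surely,

$$v-v_r\ge1/8-(4/9)^pr .$$

The second example shows that Theorem 2.1 fails when there is one more equation than unknown.

**Example 6.2.** Let $m=n+1$ and $S=D$. Put $h_j^0(x)=x_j^2-1/(4n)$ for $j\le n$, and $h^0_{n+1}=0$. Let the coefficients be uniform on $[-s,s]$, where $s=(10n)^{-2}$. Almost surely $h$ has no zero, since a continuously differentiable image of $R^n$ has measure zero in $R^{n+1}$.

Condition on the first $n$ equations. By the Poincaré–Miranda theorem, they have a solution in each of the $2^n$ boxes on which $1/4\le\sqrt n\,|x_j|\le3/4$ for all $j$. Select one solution from each box. Put $\epsilon=2^{-n}s$, and let $Y$ count the selected points with $|h_{n+1}|\le\epsilon$.

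At each selected point, Chebyshev's inequality shows that the linear part of $h_{n+1}$ has magnitude at most $s/2$ with probability at least $1/4$. The point is therefore counted with probability between $\epsilon/(4s)$ and $\epsilon/s$. Two distinct selected points differ by at least $1/(2\sqrt n)$ in some coordinate, so both are counted with probability at most $4\sqrt n\,\epsilon^2/s^2$.

Thus $Y$ has mean at least $1/4$ and second moment at most $5\sqrt n$. By the Schwarz inequality, $Y>0$ with probability at least $1/(80\sqrt n)$. For $N=O(n^2)$ and large $n$, this exceeds (2).

**Remark 6.1.** Two questions remain open. We do not know whether (2) can be replaced by $N^C\epsilon^\kappa$ for all $m\le n$. Nor do we know whether the factor $(n+2)/(n-m+2)$ in the exponent of (3) is necessary.
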